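# What Bottom-k Sketches Can Estimate Without Bias

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted sampling without replacement (WS) and priority sampling (PRI) give bottom-k sketches of similar accuracy on subpopulation weight. We show that they differ sharply on nonlinear aggregates such as selectivity. Throughout, ranks are independent and continuously distributed, total weights are not stored, and estimators use identifiers only to match items across sketches.

For ranks of the form $X/w$, where $X$ can be arbitrarily close to zero, we find all continuous functions of finitely many subpopulation weights that have an unbiased estimator. If $X$ is not exponential, they are exactly the polynomials of degree at most $k$. If $X$ is exponential and $k$ may be chosen freely, they are exactly the polynomials whose coefficients are functions of the total weight, holomorphic and of polynomial growth in right half-planes.

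Among all rank families, only exponential ranks, up to a monotone relabeling, give unbiased selectivity or resemblance. For PRI sketches with $k\ge2$, the least worst-case bias of selectivity lies between $64^{-(k+1)}$ and $e^{-k}$, and storing one more item removes it. Finally, Dice and cosine similarity have no unbiased estimator from coordinated bottom-k sketches of any size, although they have one from 5-mins sketches.

## REFERENCES CITED

1. Cohen and Kaplan, U.S. Patent 8,140,539, 2012. See also arXiv:0802.3448.
2. Cohen, "Size-estimation framework with applications to transitive closure and reachability", JCSS 55, 1997.
3. Cohen and Kaplan, "Summarizing data using bottom-k sketches", PODC 2007.
4. Cohen and Kaplan, "Leveraging discarded samples for tighter estimation of multiple-set aggregates", arXiv:0903.0625.
5. Cohen and Kaplan, "What you can do with coordinated samples", arXiv:1206.5637.
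6. Duffield, Lund and Thorup, "Priority sampling for estimation of arbitrary subset sums", JACM 54, 2007.
7. Szegedy, "The DLT priority sampling is essentially optimal", STOC 2006.
8. Thorup, "Bottom-k and priority sampling, set similarity and subset sums with minimal independence", arXiv:1303.5479.
9. Rosén, "On sampling with probability proportional to size", J. Statist. Plann. Inference 62, 1997.
10. Halmos, "The theory of unbiased estimation", Ann. Math. Statist. 17, 1946.
11. Yellott, "The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution", J. Math. Psych. 15, 1977.
12. Murthy, "Ordered and unordered estimators in sampling without replacement", Sankhyā 18, 1957.
13. Minsky and Papert, *Perceptrons*, 1969.
14. Hörmander, *The Analysis of Linear Partial Differential Operators I*.

## BACKGROUND

Cohen and Kaplan [1] treat WS and PRI sketches in one framework. Their rank conditioning estimator is unbiased for subpopulation weight under both. They also discuss selectivity, inverse weight and resemblance, and distinguish applications that know the total weight from those that do not. Sketches of network neighborhoods and of unions of overlapping sets are of the second kind.

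For exponential ranks, Cohen [2] estimates inverse weight without bias. Cohen and Kaplan show that a WS sketch can mimic a k-mins sketch [3], and they derive unbiased selectivity estimators [4]. These works show that exponential ranks suffice, and do not address whether they are needed.

PRI sketches [6] nearly minimize the sum of per-item variances [7]. A relative weight is usually estimated from them by dividing one estimate by another [8]. Such a quotient can be biased [4].

Cohen and Kaplan [5] characterize the functions of a single item's values that can be estimated from coordinated samples. That theory covers sums over items, but not nonlinear functions of sums.

Two classical results are close in spirit. Halmos [10] showed that the functionals estimable from $k$ independent draws are the polynomial functionals of degree at most $k$. A sketch also holds rank values, and these take WS beyond polynomials. Yellott [11] showed that in location models with i.i.d. noise, only Gumbel noise makes the winner obey Luce's choice rule. His result concerns the first item itself. We allow any computation on any fixed number of items and their ranks.

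## SUMMARY

We ask which aggregates a bottom-k sketch can estimate without bias, and how the answer depends on the rank family. One observation drives the answer. As a function of the numbers of items of each kind, the mean of any estimator is the moment sequence of a generalized function. Its support lies on a curve or surface traced by the survival functions of the ranks. A ratio of weights is also such a moment sequence, with support on an exponential curve. Unbiasedness forces the second support to lie inside the first.

## DETAILED DESCRIPTION

**Sketches.** An input is a finite set $I$ of items, each with a weight $w_i>0$ and a label that records its attributes. Write $W=w(I)$.

A *rank family* assigns to each $w>0$ a continuous survival function $G_w$ on $[0,\infty]$, with $G_w(0)=1$ and $G_w(\infty)=0$. Items receive independent ranks $r_i$ with $\Pr\{r_i>t\}=G_{w_i}(t)$.

The *bottom-k sketch* holds the set $S$ of the $k$ items of smallest rank, with their weights, labels and ranks. It also holds the $(k+1)$st smallest rank $\tau$, with $\tau=\infty$ if $|I|\le k$. Sketches of several sets are *coordinated* if they use the same ranks. We write $M=k+1$.

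A *scale family* has $G_w(t)=G(wt)$, where $G(t)<1$ for all $t>0$. Examples are:

- WS, with $G(t)=e^{-t}$;
- PRI, with $G(t)=\max\{0,1-t\}$;
- Pareto sampling [9], with $G(t)=1/(1+t)$.

**Estimators.** An *estimator* is a measurable, possibly randomized, function of the sketches. It uses identifiers only to tell which entries of two sketches are the same item. A quantity is *estimable* if some estimator has finite mean equal to that quantity on every input where the quantity is defined. We impose no condition on sign or variance.

By averaging over its coins, we may take an estimator to be deterministic. Bounded estimators that inspect identifiers are also covered, since we can give the items fresh random identifiers.

We use the following standard facts on compactly supported distributions, in the sense of Schwartz [14].

- A distribution is determined by its values on monomials.
- If $\varphi u=0$ for a smooth $\varphi$, then $\varphi$ vanishes on $\operatorname{supp}u$.
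- For a smooth map $\pi$, the push-forward $\pi_*u$ is supported in $\pi(\operatorname{supp}u)$.
- A distribution of order at most $M$ with finite support is a combination of derivatives of order at most $M$ at the points of its support.

**A normal form for the mean.** Consider $d$ sets with coordinated sketches and $q$ *types* of items. Type $a$ specifies a weight $w_a$, a label, and the nonempty collection $P_a$ of sets that contain the item. Every set contains at least one type. An input is then a vector $n\in\mathbb N^q$ of counts. Define the compact set

$$\Gamma=\Big\{\big(G_{w_a}(\max_{h\in P_a}t_h)\big)_{a\le q}\ :\ t\in[0,\infty]^d\Big\}\subseteq[0,1]^q .$$

We use multi-index notation, with $\mathbf 1=(1,\dots,1)$ and $D_a=x_a\,\partial/\partial x_a$.

**Lemma 1.** Let $g$ be an estimator with finite means, and fix $n^0\ge M\mathbf 1$. There are finite signed measures $\mu_\alpha$ on $\Gamma$, for $\alpha\in\{0,\dots,M\}^q$, such that

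$$E_{n^0+j}\,g=\sum_\alpha\binom{n^0+j}{\alpha}\int x^j\,d\mu_\alpha(x)\qquad(j\in\mathbb N^q).\tag{1}$$

Hence some distribution $u$ supported in $\Gamma$ satisfies $u(x^j)=E_{n^0+j}\,g$ for all $j$. If $d=1$, then only $|\alpha|=M$ occurs, $u$ has order at most $M$, and no $\mu_\alpha$ has mass at $\mathbf 1$.

*Proof.* Call an item a *witness* if its rank is among the $M$ smallest in some set. The types and ranks of the witnesses determine all the sketches. There are at most $M$ witnesses of each type.

Take a subcollection of the input with type counts $\alpha$ and rank vector $\omega$. Let $\Omega_\alpha$ be the event that, within this subcollection alone, every set has at least $M$ items and every item is a witness. On $\Omega_\alpha$, let $\tau_h(\omega)$ be the $M$th smallest rank in set $h$, and put

$$x_a(\omega)=G_{w_a}\big(\max_{h\in P_a}\tau_h(\omega)\big).$$

The subcollection is the witness set of the whole input exactly when $\Omega_\alpha$ occurs and every other item, of type $a$ say, has rank above $\max_{h\in P_a}\tau_h$. With $\nu_\alpha$ denoting the law of $\omega$, independence gives

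$$E_n\,g=\sum_\alpha\binom n\alpha\int_{\Omega_\alpha}g(\omega)\,x(\omega)^{n-\alpha}\,d\nu_\alpha(\omega).$$

The same identity holds for $|g|$. So the image $\mu_\alpha$ of $g\,x^{n^0-\alpha}\,d\nu_\alpha$ under $\omega\mapsto x(\omega)$ is a finite measure, and (1) follows. Since $D_ax^j=j_ax^j$, we may take

$$u(\varphi)=\sum_\alpha\int\binom{n^0+D}{\alpha}\varphi\ d\mu_\alpha .$$

If $d=1$, there are exactly $M$ witnesses. Moreover, $x(\omega)=\mathbf 1$ requires $G_{w_i}(r_i)=1$ for the item $i$ of rank $\tau$. This has probability zero, because $G_{w_i}(r_i)$ is uniform. ∎

The next lemma turns this into a test.

**Lemma 2.** Suppose that for all $n\ge M\mathbf 1$,

$$E_n\,g=n_1^{\,m}\int e^{-\langle\xi,n\rangle}\,d\nu(\xi)<\infty,$$

where $m\in\{0,1\}$ and $\nu$ is a positive measure on $[0,\infty)^q$. If $m=1$, suppose also that $\operatorname{supp}\nu$ lies in the kernel of a linear form $\ell$ whose coefficient $\ell_1$ of $\xi_1$ is nonzero. Then $e^{-\xi}\in\Gamma$ for every $\xi\in\operatorname{supp}\nu$, where the exponential is taken coordinatewise.

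*Proof.* Let $n^0=M\mathbf 1$. The compactly supported distribution

$$v(\varphi)=\int\big[(M+D_1)^m\varphi\big](e^{-\xi})\,e^{-\langle\xi,n^0\rangle}\,d\nu(\xi)$$

agrees on monomials with the distribution $u$ of Lemma 1. So $v=u$.

Suppose that $\xi^*\in\operatorname{supp}\nu$ and $e^{-\xi^*}\notin\Gamma$. Choose a smooth $\psi\ge0$ with compact support in $(0,\infty)^q\setminus\Gamma$ and with $\psi(e^{-\xi^*})>0$. If $m=0$, then $u(\psi)=0<v(\psi)$, a contradiction.

If $m=1$, take $\varphi(x)=\psi(x)\,\ell(-\ln x)$. At the points $e^{-\xi}$ with $\ell(\xi)=0$ we have $(M+D_1)\varphi=-\ell_1\psi$. So $v(\varphi)\ne0=u(\varphi)$, again a contradiction. ∎

**Functions of subpopulation weights.** Let the labels be $1,\dots,s$. Let $W_c$ be the total weight of label $c$, and let $\mathbf W=(W_1,\dots,W_s)$. The following is the product form of rank conditioning, noted in [1] after its Lemma 17.

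**Lemma 3.** For a scale family and $|\beta|\le k$, the monomial $\mathbf W^\beta$ has a nonnegative unbiased estimator $R_\beta$.

*Proof.* Expand $\mathbf W^\beta$ into products of item weights. Each product involves a set $T$ of at most $k$ distinct items. Multiply that product by

$$\frac{1\{T\subseteq S\}}{\prod_{i\in T}(1-G_{w_i}(\tau))}.$$

Fix the ranks outside $T$, and let $\theta$ be the $(M-|T|)$th smallest of them, or $\infty$ if there are too few. Then $T\subseteq S$ exactly when all ranks in $T$ are below $\theta$, and in that case $\tau=\theta$. So the multiplier has mean 1. ∎

Let $\mathcal H$ be the class of functions $h$, holomorphic on $\operatorname{Re}z>0$, for which there is an integer $L\ge0$ with

$$\sup_{\operatorname{Re}z\ge\varepsilon}\frac{|h(z)|}{(1+|z|)^L}<\infty\qquad\text{for every }\varepsilon>0 .$$

It contains $\ln z$ and all real powers of $z$.

**Theorem 1.** Fix a scale family $G$ and a continuous function $f:(0,\infty)^s\to\mathbb R$.

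(a) Suppose $G$ is not of the form $e^{-ct}$. Then $f(\mathbf W)$ is estimable from the bottom-k sketch if and only if $f$ is a polynomial of degree at most $k$.

(b) Suppose $G(t)=e^{-ct}$. Then $f(\mathbf W)$ is estimable for some $k$ if and only if it is a finite sum $\sum_\beta\mathbf W^\beta h_\beta(W)$ with all $h_\beta\in\mathcal H$.

*Proof of (a).* Lemma 3 gives sufficiency. Conversely, let $g$ be unbiased for $f$, and fix $\delta>0$. Apply Lemma 1 to $s$ types, one for each label, all of weight $\delta$. We obtain a distribution $v$ of order at most $M$, supported on the diagonal $\{\eta\mathbf 1:0\le\eta\le1\}$, with

$$v(y^j)=f\big(\delta(M\mathbf 1+j)\big).\tag{2}$$

*Step 1: $v$ is supported on $\{\mathbf 0,\mathbf 1\}$.* Suppose instead that $\eta\mathbf 1\in\operatorname{supp}v$ with $0<\eta<1$.

Fix $N\ge2$. For $c\le s$ and $1\le l\le N^2$, let type $(c,l)$ have label $c$ and weight $l\delta/N$. Apply Lemma 1 to these types with $n^0=MN\mathbf 1$, and call the resulting distribution $u$. In the input $n^0$, each label has total weight $m_0\delta$ for an integer $m_0\ge M$.

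Replacing one item of type $(c,l)$ by $l$ items of type $(c,1)$ does not change $f$. Hence $(x_{c,l}-x_{c,1}^{\,l})\,u$ vanishes on all monomials, and so

$$x_{c,l}=x_{c,1}^{\,l}\quad\text{on }\operatorname{supp}u.\tag{3}$$

Type $(c,N)$ has weight $\delta$. Put $\pi(x)=(x_{1,N},\dots,x_{s,N})$. Comparing values on monomials with (2) gives

$$\pi_*u=y^{(m_0-M)\mathbf 1}\,v .$$

The multiplier is nonzero near $\eta\mathbf 1$. So some $x\in\operatorname{supp}u$ has $\pi(x)=\eta\mathbf 1$. By (3), and because $x\in\Gamma$, there is a $t_N$ with

$$G(t_N\,\delta l/N)=\eta^{l/N}\qquad(1\le l\le N^2).$$

Taking $l=N$ shows that every $t_N$ lies in $\{t:G(\delta t)=\eta\}$, a compact subset of $(0,\infty)$. Let $t$ be a limit point of the $t_N$. Continuity of $G$ gives $G(t\delta\rho)=\eta^\rho$ for all $\rho>0$. Thus $G$ is exponential, contrary to assumption.

*Step 2: $f$ is a polynomial.* By Step 1, $v$ is a combination of derivatives of order at most $M$ at $\mathbf 0$ and $\mathbf 1$. Those at $\mathbf 0$ annihilate $y^j$ when $|j|>M$. Those at $\mathbf 1$ give polynomials in $j$. So $f$ agrees with a polynomial on the grid

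$$\{\delta n:n\ge(2M+1)\mathbf 1\}.$$

For $\delta=1/m!$, with $m=1,2,\dots$, these grids increase and exhaust the positive rational points. Each grid determines its polynomial, so all the polynomials coincide. By continuity, $f$ equals this polynomial.

*Step 3: the degree is at most $k$.* Use (1) with the $s$ types of weight $\delta$. Only $|\alpha|=M$ occurs, and each $\mu_\alpha$ lives on the diagonal with no mass at $\mathbf 1$. Dominated convergence gives, for every nonzero $j\in\mathbb N^s$,

$$f\big(\delta(M\mathbf 1+mj)\big)=o(m^M)\qquad(m\to\infty).$$

If $f$ had degree at least $M$, its top homogeneous part would vanish at all such $j$. That is impossible. ∎

*Proof of (b).* After rescaling ranks, we may assume $c=1$.

Suppose $f$ is estimable. For the $s$ types of weight $\delta$, formula (1) reads

$$f(\delta n)=\sum_{|\alpha|=M}\binom n\alpha\int_{(0,1)}\eta^{|n|-sM}\,d\mu_\alpha(\eta)\qquad(n\ge M\mathbf 1).$$

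Substitute $n=\mathbf W/\delta$ and $W_1=z-W_2-\dots-W_s$. The right side becomes

$$\sum_{|\beta|\le M}\mathbf W^\beta\,h_{\delta,\beta}(z),$$

where the monomials involve only $W_2,\dots,W_s$. Each $h_{\delta,\beta}$ is holomorphic and $O((1+|z|)^M)$ on $\operatorname{Re}z>sM\delta$.

Compare $\delta=1/m!$ with $\delta'=1/(m+1)!$. The two expressions agree on the grid $\{\delta n:n\ge M\mathbf 1\}$. For each large $z\in\delta\mathbb N$, the grid points of total $z$ determine a polynomial of degree at most $M$ in $W_2,\dots,W_s$. Hence $h_{\delta,\beta}(z)=h_{\delta',\beta}(z)$ for all such $z$.

Their difference, divided by $(1+z)^M$, is a bounded holomorphic function on a half-plane that vanishes on a real arithmetic progression. Such a progression violates the Blaschke condition, so the difference is zero. The functions therefore glue to some $h_\beta\in\mathcal H$. The required identity holds at positive rational points, and by continuity it holds everywhere.

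Conversely, let $h\in\mathcal H$ have exponent $L$. Then $H(z)=h(z)/(1+z)^{L+2}$ is $O((1+|z|)^{-2})$ on each half-plane $\operatorname{Re}z\ge\varepsilon$. By Laplace inversion,

$$H(z)=\int_0^\infty e^{-tz}\phi(t)\,dt,\qquad|\phi(t)|\le C_\varepsilon e^{\varepsilon t}\ \text{ for every }\varepsilon>0 .$$

Expanding $(1+W)^{L+2}$ and taking real parts, it suffices to estimate $\mathbf W^\beta\int_0^\infty e^{-tW}\phi(t)\,dt$.

Take $k\ge|\beta|$, and let $r$ be the smallest rank. For $t<r$, let $R_\beta^{(t)}$ be the estimator of Lemma 3 computed after subtracting $t$ from all ranks. Given $r>t$, the shifted ranks have the original law. Therefore

$$E\big[1\{r>t\}R^{(t)}_\beta\big]=e^{-tW}\,\mathbf W^\beta .$$

The estimator $\int_0^rR_\beta^{(t)}\phi(t)\,dt$ is unbiased by Fubini's theorem, which applies because $R_\beta^{(t)}\ge0$. ∎

Thus $1/W$, $\ln W$, $\sqrt W$ and the selectivity $W_1/W$ are estimable from WS sketches. None of them is estimable from a PRI or Pareto sketch of any size. The ratio $W_1/W_2$ is not estimable under any scale family, since it is not a polynomial when $W$ is held fixed.

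**Selectivity forces exponential ranks.** We now allow $G_w$ to depend on $w$ in an arbitrary way.

**Theorem 2.** For any rank family, the following are equivalent.

(i) For some $k$, the selectivity $w(J)/W$ of a label class $J$ is estimable.

(ii) For some $k$, the inverse weight $1/W$ is estimable.

(iii) For some $k$, the resemblance $w(A\cap B)/w(A\cup B)$ is estimable from coordinated sketches of $A$ and $B$.

(iv) For some $k$, a randomized procedure applied to the sketch always returns one of its items, and returns item $i$ with overall probability $w_i/W$.

(v) $G_w=G_1^{\,w}$ for all $w>0$.

*Proof.* Assume (v). The nondecreasing map $t\mapsto-\ln G_1(t)$ turns the rank of an item of weight $w$ into an exponential variable of rate $w$. So the first item satisfies (iv), and its relabeled rank has mean $1/W$. The first items of $A$ and $B$ coincide with probability equal to the resemblance. This gives (ii), (iii) and (iv). Also (iv) implies (i), by taking the indicator of $J$.

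It remains to derive (v) from each of (i), (ii) and (iii). Fix weights $w'$ and $w''$, and use three types.

- Type 1 has weight 1, belongs to $A$ only, and forms the class $J$.
- Types 2 and 3 have weights $w'$ and $w''$, and belong to both $A$ and $B$.

Let $W=w(A)=n_1+w'n_2+w''n_3$. The resemblance equals $1-n_1/W$. So each of the three assumptions yields, from the sketches of $A$ and $B$, an unbiased estimator of

$$\frac{n_1^{\,m}}W=n_1^{\,m}\int_0^\infty e^{-\sigma(n_1+w'n_2+w''n_3)}\,d\sigma$$

with $m=0$ or $m=1$.

Apply Lemma 2 with $\ell(\xi)=w'\xi_1-\xi_2$. Types 2 and 3 belong to the same sets. So for every $\sigma>0$ there is a $t_\sigma$ with

$$G_{w'}(t_\sigma)=e^{-\sigma w'},\qquad G_{w''}(t_\sigma)=e^{-\sigma w''}.$$

For any $t$, put $y'=G_{w'}(t)^{1/w'}$ and $y''=G_{w''}(t)^{1/w''}$. If $y'>e^{-\sigma}$, then $t<t_\sigma$, and so $y''\ge e^{-\sigma}$. Likewise, $y'<e^{-\sigma}$ implies $y''\le e^{-\sigma}$. Since $\sigma$ is arbitrary, $y'=y''$. This is (v). ∎

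Condition (iv) is the mimicking of [3] for a single draw. So the weighted mimicking of [3] is possible only with exponential ranks.

The same proof applies to other denominators. For a positive function $h$, replace the weights in the target by their values under $h$. Then $\sum_Jh(w_i)/\sum_Ih(w_i)$ is estimable only if $G_w^{1/h(w)}$ does not depend on $w$. In particular, the fraction of *items* that satisfy a predicate is estimable only if the ranks ignore the weights.

**The bias of priority sketches.** We next measure how far PRI sketches are from unbiased selectivity. For $i\in S$, define

$$p_i=\min\{1,w_i\tau\},\qquad a_i=\frac{w_i}{p_i},\qquad z_i(t)=\frac{1-e^{-w_it}}{p_i},$$

$$b_i=\int_0^\tau z_i'(t)\prod_{j\in S\setminus\{i\}}\big(1-z_j(t)\big)\,dt .$$

The $a_i$ are the usual adjusted weights, and $a(J\cap S)/a(S)$ is the usual quotient estimator. For every $i\in I$, put $\rho_i=-\ln(1-w_ir_i)/w_i$. Let $i^*$ be the item with the smallest $\rho_i$.

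**Theorem 3.** Use PRI ranks and let $k\ge2$.

(a) Every estimator of selectivity with finite means has absolute bias at least $64^{-(k+1)}$ on some input with weights in $\{\frac12,1\}$.

(b) The estimator $b(J\cap S)$ takes values in $[0,1]$ and has absolute bias at most $e^{-k}$. On every sketch,

$$\frac k{k+1}\cdot\frac{a_i}{a(S)}\ \le\ b_i\ \le\ \frac k{k-1}\cdot\frac{a_i}{a(S)}\qquad(i\in S).$$

(c) If $i^*$ is stored with the sketch, then

$$b(J\cap S)+1\Big\{\min_{i\in S}\rho_i\ge\tau,\ i^*\in J\Big\}$$

is exactly unbiased. The added term is nonzero with probability at most $e^{-k}$.

The proof of (a) is an alternating-sum argument in the style of [13]. The estimator in (b) is a conditional probability of being first, as in Murthy's estimator [12], applied here to a second ordering of the items.

*Proof of (a).* Let $J$ consist of $M$ items of weight 1, so that $\tau\le1$ always. Add $M$ optional items outside $J$. Draw independent $R_1,\dots,R_M$, uniform on $(0,2)$. For $y\in\{0,1\}^M$, treat optional item $j$ as follows.

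- If $y_j=0$, it has weight $\frac12$ and rank $R_j$.
- If $y_j=1$, it has weight 1 and rank $R_j$ when $R_j\le1$, and it is absent otherwise.

Given which items are present, this is an input with correctly distributed PRI ranks.

Fix all ranks. The set $S$ and the threshold $\tau$ do not depend on $y$. So the estimate $g_y$ depends on at most $k<M$ coordinates of $y$. Hence $\sum_y(-1)^{|y|}g_y=0$, and the same holds for the means.

Let $\theta_y$ be the expected selectivity of $J$ under $y$. From $1/W=\int_0^\infty e^{-tW}dt$ we get

$$\Big|\sum_y(-1)^{|y|}\theta_y\Big|=M\int_0^\infty e^{-Mt}\Big(\frac{1+e^{-t}}2-e^{-t/2}\Big)^Mdt .$$

Substituting $x=e^{-t/2}$ turns this into

$$2^{-M}\cdot2M\int_0^1x^{2M-1}(1-x)^{2M}\,dx=2^{-M}\binom{4M}{2M}^{-1}\ge32^{-M}.$$

There are $2^M$ values of $y$. So for one of them, $|Eg_y-\theta_y|\ge64^{-M}$. This difference is an average of biases over finitely many inputs, and one of those biases is at least as large in absolute value. ∎

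*Proof of (b) and (c).* If $|I|\le k$, then $b_i=w_i/W$ and all claims hold. Assume $|I|>k$.

The $\rho_i$ are independent exponential variables of rates $w_i$, so $\Pr\{i^*\in J\}=w(J)/W$. Also $\rho_i\ge r_i$. Let $\mathcal E$ be the event $\min_{i\in S}\rho_i<\tau$. On $\mathcal E$ we have $i^*\in S$.

Given $S$ and $\tau$, the ranks in $S$ are independent, each conditioned to be below $\tau$. Under this conditioning, $\Pr\{\rho_i\le t\}=z_i(t)$ for $t\le\tau$. Therefore

$$b_i=\Pr\{\mathcal E,\ i^*=i\mid S,\tau\}.$$

It follows that $b(J\cap S)\in[0,1]$ and

$$E\,b(J\cap S)=w(J)/W-\Pr\{\mathcal E^c,\ i^*\in J\}.$$

With $x=w_i\tau$, we have

$$1-z_i(\tau)=1-\frac{1-e^{-x}}{\min\{1,x\}}\le\frac1e,$$

since this expression increases up to $x=1$ and decreases afterwards. So $\Pr\{\mathcal E^c\}\le e^{-k}$. This proves the bias bound and (c).

For the comparison with the quotient, consider the hazard rate

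$$\lambda_j(t)=\frac{z_j'(t)}{1-z_j(t)}=\frac{a_j}{1-(1-p_j)(e^{w_jt}-1)/p_j}.$$

If $p_j=1$, then $\lambda_j=a_j$. If $p_j<1$, then $w_jt=p_jt/\tau$. Convexity and the inequality $(1-p)e^p\le1$ then give

$$0\le(1-p_j)(e^{w_jt}-1)/p_j\le t/\tau .$$

In both cases $a_j\le\lambda_j(t)\le a_j/(1-t/\tau)$. Integrating,

$$(1-t/\tau)^{a_j\tau}\le1-z_j(t)\le e^{-a_jt}.$$

Put $\kappa=a(S)\,\tau\ge k$. Writing $b_i=\int_0^\tau\lambda_i\prod_{j\in S}(1-z_j)\,dt$ gives

$$b_i\ge a_i\int_0^\tau(1-t/\tau)^\kappa\,dt=\frac{a_i\tau}{\kappa+1}.$$

Using $z_i'=a_ie^{-w_it}$ and $a_i-w_i\le1/\tau$ gives

$$b_i\le a_i\int_0^\infty e^{-(a(S)-a_i+w_i)t}\,dt\le\frac{a_i\tau}{\kappa-1}.$$

Since $\tau=\kappa/a(S)$ and $\kappa\ge k$, the stated bounds follow. ∎

The extra item $i^*$ is a bottom-1 WS sketch built from the same random seeds. So the augmented sketch is still coordinated and mergeable.

**Similarity of two sets.** Even exponential ranks have limits when two sets are involved. For real $\alpha,\beta\ge0$, not both zero, the Tversky index of nonempty sets $A$ and $B$ is

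$$T_{\alpha,\beta}=\frac{w(A\cap B)}{w(A\cap B)+\alpha\,w(A\setminus B)+\beta\,w(B\setminus A)} .$$

Resemblance is $T_{1,1}$, containment is $T_{1,0}$, and Dice similarity is $T_{1/2,1/2}$. Cosine similarity is $w(A\cap B)/\sqrt{w(A)w(B)}$.

A *k-mins sketch* keeps the first item and its rank under each of $k$ independent exponential rank assignments.

**Theorem 4.**

(a) Under any rank family and for any $k$, cosine similarity is not estimable from coordinated bottom-k sketches of $A$ and $B$. Neither is $T_{\alpha,\beta}$ when $\max\{\alpha,\beta\}\ne1$. This holds even if all weights are 1.

(b) If $\max\{\alpha,\beta\}=1$, then $T_{\alpha,\beta}$ is estimable from coordinated WS sketches for every $k\ge1$.

(c) Dice and cosine similarity have unbiased estimators of finite variance from coordinated 5-mins sketches.

*Proof of (a).* Use unit weights, and let types 1, 2 and 3 be $A\cap B$, $A\setminus B$ and $B\setminus A$. Every $x\in\Gamma$ satisfies $x_1=\min\{x_2,x_3\}$. So $e^{-\xi}\in\Gamma$ requires

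$$\xi_1=\max\{\xi_2,\xi_3\}.\tag{4}$$

For the Tversky index,

$$T_{\alpha,\beta}=n_1\int_0^\infty e^{-\sigma(n_1+\alpha n_2+\beta n_3)}\,d\sigma .$$

Apply Lemma 2 with $\ell=\alpha\xi_1-\xi_2$ if $\alpha>0$, and with $\ell=\beta\xi_1-\xi_3$ otherwise. If the index is estimable, the point $(1,\alpha,\beta)$ must satisfy (4). That is, $\max\{\alpha,\beta\}=1$.

Cosine similarity equals

$$\frac{n_1}\pi\int_0^\infty\!\!\int_0^\infty(\sigma\sigma')^{-1/2}\,e^{-\sigma(n_1+n_2)-\sigma'(n_1+n_3)}\,d\sigma\,d\sigma' .$$

Here $\nu$ lives on the plane $\xi_1=\xi_2+\xi_3$, so Lemma 2 applies. The support of $\nu$ contains $(2,1,1)$, which violates (4). ∎

*Proof of (b).* By symmetry, assume $\alpha=1$ and $\beta\le1$. The denominator of the index is $L=w(A)+\beta\,w(B\setminus A)$. For $i\in A\cap B$, put

$$Z_i=\min\Big\{\min_{j\in A\setminus\{i\}}r_j,\ \min_{j\in B\setminus\{i\}}r_j/\beta\Big\},$$

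omitting the second term if $\beta=0$. Then $Z_i$ is exponential of rate $L-w_i$, where rate zero means $Z_i=\infty$. Hence $E[1-e^{-w_iZ_i}]=w_i/L$.

When $i$ lies in both sketches $S_A$ and $S_B$, the value $Z_i$ can be read from them. Consider the estimator

$$\sum_{i\in S_A\cap S_B}\frac{1-e^{-w_iZ_i}}{1-e^{-w_i\min\{\tau_A,\tau_B\}}}.$$

Fix all ranks except $r_i$, and let $\theta$ be the smaller of the $k$th smallest ranks in $A\setminus\{i\}$ and in $B\setminus\{i\}$. Item $i$ is in both sketches exactly when $r_i<\theta$, and in that case $\theta=\min\{\tau_A,\tau_B\}$. So its term has mean $w_i/L$. Summing over $A\cap B$ proves the claim. ∎

*Proof of (c).* Let $m_j(\cdot)$ denote the smallest rank of a set under assignment $j$. Put

$$C=\frac{2\cdot1\{A\text{ and }B\text{ have the same first item under assignment }1\}}{m_1(A\cup B)+m_2(A\cup B)+m_3(A\cup B)} .$$

The first item of $A\cup B$ is independent of its rank. The denominator is a sum of three independent exponentials of rate $w(A\cup B)$. So $EC=w(A\cap B)$ and $EC^2<\infty$.

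The variables $C$, $m_4(A)$ and $m_5(B)$ are independent. Hence

$$2C\min\{m_4(A),m_5(B)\}\qquad\text{and}\qquad\frac4\pi\,C\sqrt{m_4(A)\,m_5(B)}$$

are unbiased for Dice and cosine similarity respectively, and both have finite variance. ∎

**Scope.** The impossibility results concern exact unbiasedness. They do not rule out small mean squared error, as Theorem 3 illustrates. They also depend on the total weights being unavailable: with $W$ stored, dividing the rank conditioning estimate by $W$ already gives unbiased selectivity. We have not determined the exact base of the exponential in Theorem 3.

**What is proved**, for independent continuous ranks, no stored totals, and estimators that use identifiers only for matching:

1. Under a non-exponential scale family, the estimable continuous functions of subpopulation weights are exactly the polynomials of degree at most $k$.
2. Under exponential ranks, those estimable for some $k$ are exactly the polynomials with coefficients $h(W)$, $h\in\mathcal H$.
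3. Selectivity, inverse weight and resemblance are each estimable for some $k$ if and only if $G_w=G_1^{\,w}$ for all $w$.
4. For PRI sketches with $k\ge2$, the least worst-case bias of selectivity lies in $[64^{-(k+1)},e^{-k}]$, and one extra stored item makes it zero.
5. From coordinated WS sketches, a Tversky index is estimable exactly when $\max\{\alpha,\beta\}=1$. Dice and cosine similarity are estimable from 5-mins sketches, but from no pair of coordinated bottom-k sketches.
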